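# LOCAL FILTER PRECONDITIONING OF POWER-LAW RANDOM FIELDS IN TWO OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a stationary random field in $d\ge2$ dimensions, with spectral density comparable to $(1+\|\omega\|)^{-\alpha}$ for some $\alpha>d$, be observed at sites that fill a fixed box. This paper determines when a real linear filter that combines only nearby observations, and keeps almost all degrees of freedom, can make the condition number of the covariance matrix bounded. If $\alpha$ is not a multiple of four, then at every small scale $h$ above the fill distance, every filter with bounded condition number has at least $ch^{-d}$ rows that are missing or wider than $h$. The coefficients may vary arbitrarily from row to row. For square triangular filters, which include Vecchia approximations in any ordering, the same holds for every $\alpha$. The order $h^{-d}$ is sharp. If $\alpha$ is a multiple of four, $O(h^{1-d})$ such rows suffice, even for irregular sites. This order is necessary for every augmentation of the iterated Laplace filter on a grid, and for every filter when $d=2$ and $\alpha=4$.

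## 1. Introduction

Kriging and likelihood calculations for spatial data require solves with a covariance matrix $K$ whose condition number grows as a fixed region is sampled more densely. One remedy is to apply a linear filter $L$ to the data so that $LKL^T$ is well conditioned. This speeds up iterative solvers, and it controls the statistical error of stochastic score equations [14].

Many successful filters are multiscale. Wavelet preconditioners [3, 6] and inverse Cholesky factors in a coarse-to-fine ordering [5, 12] contain rows of all widths up to the diameter of the region. Stein, Chen, and Anitescu [13] showed that purely local differencing sometimes suffices. On a line, they treated spectral exponents two and four with arbitrary sites. In higher dimensions, their theorem assumes a regular grid and an exponent divisible by four, and it discards a layer of observations at the boundary. They asked whether irregular sites can be allowed and whether the discarded layer can be restored. This paper shows that the grid is unnecessary and that the restriction on the exponent is necessary. It also shows that local rows cannot restore the layer.

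Throughout, $Z$ is a real stationary random field on $\mathbb R^d$ whose spectral density satisfies

$$f(\omega)\asymp(1+\|\omega\|)^{-\alpha},\qquad \alpha>d\ge2, \tag{1.1}$$

where $\asymp$ means that the ratio of the two sides lies between positive constants. The field is observed on a set $X$ of $m$ distinct sites in $\Omega=[0,T]^d$, with covariance matrix $K$. The fill distance is $h_X=\max_{x\in\Omega}\operatorname{dist}(x,X)$. No lower bound on the distance between sites is assumed.

A *filter* is a real matrix $L$ with linearly independent rows and with columns indexed by $X$. It is *triangular* if it is square and is lower triangular for some ordering of its rows and of the sites. The *width* of a row is the diameter of the set of sites at which it is nonzero. The quantity studied here is

$$N_h(L)=m-\#\{\text{rows of }L\text{ of width at most }h\}, \tag{1.2}$$

which counts the rows that are missing or wider than $h$.

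On the grid $\{\ell j:\ j\in\{0,\dots,n\}^d\}$ with $\ell=T/n$, let $\Delta_\ell$ be the sum of the centered second differences in the $d$ coordinate directions, without division by $\ell^2$. Let $L^{[\tau]}$ apply $\Delta_\ell^\tau$ at the points with $j\in\{\tau,\dots,n-\tau\}^d$. Theorem 3.1 of [13] states that

$$\alpha=4\tau\quad\Longrightarrow\quad\sup_n\ \operatorname{cond}\big(L^{[\tau]}KL^{[\tau]T}\big)<\infty. \tag{1.3}$$

For this filter, $N_h$ is of order $h^{1-d}$ when $h=2\tau\ell$. For a wavelet basis it is of order $h^{-d}$.

Section 2 proves that a bounded condition number forces the wavelet count whenever $\alpha$ is not a multiple of four, and for all $\alpha$ when the filter is triangular. Section 3 treats the boundary, and §4 constructs filters that attain the lower bounds up to constant factors.

Several earlier observations point toward these results. Whittle [18] noted that a finite bilateral autoregression in the plane need not have a finite unilateral form. Stein, Chi, and Welty [15] found that distant conditioning sites improve Vecchia's approximation [17]. Greenbaum and Rodrigue [4] studied the best preconditioners with a prescribed sparsity pattern numerically. Chen [2] proposed a discrete Laplacian for scattered sites. We know of no earlier lower bound of the present kind in $d\ge2$ for filters with arbitrary coefficients. Such a bound cannot rest only on a failure of the Markov property, because Matérn fields are Markov for every even $\alpha$ [9].

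The proof shows that a well-conditioned local filter with few missing rows converges, after magnification, to a *real scalar elliptic* differential operator of order $\alpha/2$. In two or more dimensions such an operator has even order. The strategy borrows from Peetre's theorem that local operators are differential operators [11] and from the compactness method of homogenization [10], although no theorem from either source is used. Because the argument is by compactness, the constants in the lower bounds are not explicit.

## 2. Necessity of wide rows

The main result is the following.

**Theorem 2.1.** *Suppose (1.1) holds, and let $\kappa\ge1$. There exists $c>0$, depending only on $d,T,f$, and $\kappa$, with the following property. Let $L$ be a filter with $\operatorname{cond}(LKL^T)\le\kappa$, and suppose that either*

*(a) $\alpha$ is not a multiple of four, or*

*(b) $L$ is triangular.*

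*Then*

$$N_h(L)\ge c\,h^{-d}\qquad\text{whenever } h_X\le h\le c. \tag{2.1}$$

Part (b) covers factorized sparse approximate inverses [8] and Vecchia approximations, with any ordering and any conditioning sets. It also restricts their statistical accuracy. The Kullback–Leibler divergence of $N(0,K)$ relative to $N(0,(L^TL)^{-1})$ is $\frac12\sum_j(\lambda_j-1-\log\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $LKL^T$. A bounded divergence therefore implies a bounded condition number, and hence (2.1). Rows of large width are needed at every scale.

The proof occupies the remainder of this section.

### 2.1. Sobolev norms and local interpolation

Put $s=\alpha/2$ and $k=\lceil s\rceil\ge2$. For $t=\pm s$ and $\varepsilon\ge0$, define

$$\|v\|_{t,\varepsilon}^2=(2\pi)^{-d}\int(\varepsilon^2+\|\omega\|^2)^t\,|\hat v(\omega)|^2\,d\omega .$$

For $\varepsilon>0$, the norm with $t=s$ is a norm on the Sobolev space $H^s$, and the norm with $t=-s$ is its dual. Since $s>d/2$, the point mass $\delta_x$ belongs to $H^{-s}$ and depends continuously on $x$. We write $\sigma(u)=\int u\,d\sigma$. The letter $C$ denotes constants independent of $X$, $L$, and $h$.

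Let $V=\operatorname{span}\{\delta_x:x\in X\}$, and identify row $i$ of $L$ with $\mu_i=\sum_xL(i,x)\delta_x\in V$. By (1.1), $\operatorname{var}\{\sigma(Z)\}\asymp\|\sigma\|_{-s,1}^2$ on $V$. If $\operatorname{cond}(LKL^T)\le\kappa$, we can thus multiply $L$ by a scalar so that

$$\lambda\|a\|\le\Big\|\sum_ia_i\mu_i\Big\|_{-s,\varepsilon}\le\|a\|\qquad\text{for all }a, \tag{2.2}$$

with $\varepsilon=1$ and with $\lambda\in(0,1]$ depending only on $f$ and $\kappa$. The $\mu_i$ are real, so (2.2) also holds for complex $a$. By duality, its upper bound gives

$$\sum_i|\mu_i(u)|^2\le\|u\|_{s,\varepsilon}^2. \tag{2.3}$$

For $z\in\mathbb R^d$ and $r>0$, set $Su(x)=r^{s-d/2}u((x-z)/r)$ and $(S^*\sigma)(u)=\sigma(Su)$. We call $S^*$ *magnification about $z$ by $1/r$*. It moves a site $x$ to $(x-z)/r$, and

$$\|Su\|_{s,\varepsilon}=\|u\|_{s,r\varepsilon},\qquad \|S^*\sigma\|_{-s,r\varepsilon}=\|\sigma\|_{-s,\varepsilon}. \tag{2.4}$$

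Thus magnification preserves (2.2), with $\varepsilon$ replaced by $r\varepsilon$.

Multiplication by a smooth function with bounded derivatives is bounded on $H^{\pm s}$. For $\chi\in C_c^\infty$ and $\chi_j=\chi(\cdot-j)$, apply this fact to $\sum_j\pm\chi_j$ and average over the signs to obtain

$$\sum_{j\in\mathbb Z^d}\|\chi_jv\|_{t,1}^2\le C\|v\|_{t,1}^2,\qquad t=\pm s. \tag{2.5}$$

A real finite measure with compact support will be called a *contrast* if it annihilates all polynomials of degree less than $s$.

**Lemma 2.2.** *Let $\sigma_j$, indexed by finitely many $j\in\mathbb Z^d$, be contrasts supported in the balls $B(j,R)$. Then for all $\varepsilon\ge0$,*

$$\Big\|\sum_j\sigma_j\Big\|_{-s,\varepsilon}^2\le C_R\sum_j\|\sigma_j\|_{-s,1}^2 .$$

*Proof.* Split $u\in H^s$ as $u'+u''$, where $u'$ contains the frequencies $\|\omega\|\le1$. Both $\|u''\|_{s,1}$ and $\|\nabla^ku'\|_{s,1}$ are at most $C\|u\|_{s,0}$. Let $\chi$ equal one on $B(0,R)$ and vanish outside $B(0,R+1)$. Subtracting from $u'$ its Taylor polynomial of degree $k-1$ at $j$ gives

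$$|\sigma_j(u)|\le C_R\|\sigma_j\|_{-s,1}\Big(\|\chi_ju''\|_{s,1}+\sup_{B(j,R+1)}|\nabla^ku'|\Big).$$

By Sobolev embedding and (2.5), the squares of the quantities in parentheses sum to at most $C_R\|u\|_{s,0}^2$. The Cauchy–Schwarz inequality proves the claim for $\varepsilon>0$, and monotone convergence gives $\varepsilon=0$. ∎

We also need local interpolation. Let $n\ge k$ and $H=T/n\le1$, and suppose $h_X\le\eta H$ for a small constant $\eta<1/2$. Magnify about the origin by $1/H$, so that $\Omega$ becomes $[0,n]^d$. For each $j\in\{0,\dots,n\}^d$, choose a site $z_j$ within distance $\eta$ of $j$.

For each unit lattice cube $Q\subset[0,n]^d$, fix a block $J_Q\subset\{0,\dots,n\}^d$ of $k\times\dots\times k$ consecutive lattice points containing the vertices of $Q$. Interpolation on $J_Q$ by polynomials of degree less than $k$ in each variable is uniquely solvable. By continuity, the same is true on $\{z_j:j\in J_Q\}$ when $\eta$ is small enough, depending only on $d$ and $k$. The Lagrange polynomials $p_{Q,j}$, expanded about a vertex of $Q$, then have bounded coefficients. Define

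$$\Pi_Q\sigma=\sum_{j\in J_Q}\sigma(p_{Q,j})\,\delta_{z_j}. \tag{2.6}$$

Then $\sigma-\Pi_Q\sigma$ is a contrast.

Apply Lemma 2.2 to $\delta_x-\Pi_Q\delta_x$ with $x\in Q$ and $n=\lfloor\eta T/h\rfloor$, and undo the magnification. This gives the classical bound on the kriging error (cf. [19]): for small $h\ge h_X$,

$$\operatorname{dist}(\delta_x,V)\le Ch^{s-d/2},\qquad x\in\Omega, \tag{2.7}$$

where the distance is measured in $\|\cdot\|_{-s,1}$.

### 2.2. Magnification of a filter with few wide rows

From here to the end of §3 we work with sequences of filters. The sequence index is suppressed, and limits refer to it unless stated otherwise.

Fix $\gamma\in\{0,1\}$. The value $\gamma=1$ is used only in §3, where $s$ is an integer. A sequence of finite families of real measures $\mu_i$, with associated points $x_i$ and numbers $h,\varepsilon\in(0,1]$, is called *fine* if the following conditions hold.

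**(A1)** $h\to0$, the $x_i$ lie in a translate of $h\mathbb Z^d$, and $\mu_i$ has finite support in $x_i+[-2h,2h]^d$. Many rows may share the same $x_i$.

**(A2)** $\varepsilon\to0$, and (2.2) holds with a fixed $\lambda$.

**(A3)** The moments $m_{i\beta}=\mu_i((\cdot-x_i)^\beta)/\beta!$ satisfy, for every $R$,

$$\sum_{\|x_i\|\le R}m_{i\beta}^2\le C_R\,\varepsilon^{2(s-|\beta|)-\gamma},\qquad|\beta|<s .$$

A fine sequence *reaches* a contrast $\varphi$ if there are real vectors $a$ with

$$\Big\|\sum_ia_i\mu_i-\varphi\Big\|_{-s,\varepsilon}\to0. \tag{2.8}$$

These vectors are bounded, by (2.2) and Lemma 2.2.

**Lemma 2.3.** *Consider filters normalized as in (2.2), with $\lambda$ fixed, such that $h_X\le h\to0$ and $h^{d-\gamma}N_h(L)\to0$. Let $\varphi$ be a contrast supported in the unit ball and, if $\gamma=1$, in the hyperplane $x_d=0$. After suitable magnifications, the rows of width at most $h$ form a fine sequence that reaches $\varphi$. If $\gamma=1$, the magnified boxes lie in, and exhaust, the half-space $x_d\ge0$.*

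*Proof.* Write $N=N_h(L)$, and let $W\subset V$ be the span of the rows of width at most $h$. Its codimension is $N$. For each such row, let $x_i$ be a point of $h\mathbb Z^d$ nearest to one of its support points. Let $r/h\to\infty$ so slowly that $r\to0$ and $r^{d-\gamma}N\to0$.

Let $\mathcal Z$ be the set of points of $r\mathbb Z^d$ in $[T/4,3T/4]^d$ if $\gamma=0$, and in $[T/4,3T/4]^{d-1}\times\{0\}$ if $\gamma=1$. Then $\#\mathcal Z\asymp r^{\gamma-d}$. For $z\in\mathcal Z$, let $\varphi_z$ be the measure whose magnification about $z$ by $1/r$ is $\varphi$. It is supported in $\Omega$ and has total variation $Cr^{d/2-s}$, so (2.7) gives

$$\operatorname{dist}(\varphi_z,V)\le C(h/r)^{s-d/2}\to0 .$$

Lemma 2.2 and (2.4) give $\|\sum_zb_z\varphi_z\|_{-s,1}\le C\|b\|$. Hence $\sum_z|\langle\varphi_z,e\rangle|^2\le C$ for every unit vector $e\in H^{-s}$. If $P$ is the orthogonal projection onto $V\ominus W$, summing over an orthonormal basis of that space yields

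$$\sum_{z\in\mathcal Z}\|P\varphi_z\|_{-s,1}^2\le CN .$$

Next, apply (2.3) to monomials multiplied by a cutoff equal to one on $\Omega$. Since the $x_i$ are bounded, the binomial theorem gives $\sum_im_{i\beta}^2\le C$ for $|\beta|<s$. Consequently,

$$\sum_{z\in\mathcal Z}E_z\le C,\qquad\text{where}\quad E_z=\sum_{|\beta|<s}\sum_im_{i\beta}^2\,\big(1+\|x_i-z\|/r\big)^{-d-1}.$$

By Markov's inequality, some $z\in\mathcal Z$ satisfies both $\|P\varphi_z\|_{-s,1}^2\le CNr^{d-\gamma}$ and $E_z\le Cr^{d-\gamma}$.

Magnify about this $z$ by $1/r$. Conditions (A1) and (A2) hold with $h/r$ in place of $h$ and with $\varepsilon=r$. Each $m_{i\beta}$ is multiplied by $r^{s-d/2-|\beta|}$, so the bound on $E_z$ gives (A3). Finally, $\operatorname{dist}(\varphi_z,W)\to0$, which is (2.8). ∎

### 2.3. The limiting differential operator

Given functions $F_\beta$ indexed by $|\beta|=s$, write

$$F(x,\theta)=\sum_\beta F_\beta(x)\theta^\beta,\qquad F(x,\partial)=\sum_\beta F_\beta(x)\partial^\beta .$$

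Vague convergence of measures means convergence against continuous functions with compact support.

**Proposition 2.4.** *Let a fine sequence reach $\varphi$ with coefficient vectors $a$. If $s$ is not an integer, then $\varphi=0$. If $s$ is an integer, there are real functions $F_\beta\in L^2$, $|\beta|=s$, and $\rho\in L^1$ for which the following hold along a subsequence.*

*(i) Vaguely, $\sum_ia_im_{i\beta}\delta_{x_i}\to F_\beta\,dx$ and $\sum_ia_i^2\delta_{x_i}\to\rho\,dx$.*

*(ii) $\varphi(u)=\int F(x,\partial)u\,dx$ for all $u\in C_c^\infty$.*

*(iii) For $\psi\in C_c^\infty$, put $M_\psi=\sum_i\psi(x_i)a_i\mu_i$ and $M_\psi^\infty(u)=\int\psi\,F(x,\partial)u\,dx$. Then $\|M_\psi-M_\psi^\infty\|_{-s,\varepsilon}\to0$.*

*(iv) For almost every $x$ and all unit vectors $\theta$,*

$$\lambda^2\rho(x)\le F(x,\theta)^2\le\rho(x).$$

The key assertion is (iii). Convergence in norm allows the lower bound in (2.2) to pass to the limit.

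*Proof. Step 1: Taylor expansion.* Let $\chi\in C_c^\infty((-3,3)^d)$ equal one on $[-2,2]^d$. Let $y$ be a lattice point, let $q\ge k$ be an integer, and let $v$ be a smooth function whose derivatives of order less than $q$ vanish at $y$. By (2.3) and (2.4),

$$\sum_{i:\,x_i=y}|\mu_i(v)|^2\le h^{d-2s}\|\chi\,v(y+h\,\cdot)\|_{s,1}^2\le Ch^{d+2(q-s)}\|\nabla^qv\|_\infty^2. \tag{2.9}$$

Apply this to Taylor remainders and sum over the $O(h^{-d})$ lattice points in a ball:

$$\sum_{\|x_i\|\le R}\Big|\mu_i(u)-\sum_{|\beta|<q}m_{i\beta}\,\partial^\beta u(x_i)\Big|^2\le C_R\,h^{2(q-s)}\|\nabla^qu\|_\infty^2. \tag{2.10}$$

If $s$ is not an integer, take $q=k>s$. Then (A3) and (2.10) give $\sum_i|\mu_i(u)|^2\to0$ for every $u\in C_c^\infty$, and (2.8) implies $\varphi=0$. From now on, $s$ is an integer.

*Step 2: weak limits.* For $|\beta|=s$, (2.9) with $q=s$ gives $\sum_{i:\,x_i=y}m_{i\beta}^2\le Ch^d$. By the Cauchy–Schwarz inequality and convergence of Riemann sums,

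$$\limsup\sum_i|a_im_{i\beta}\psi(x_i)|\le C\|\psi\|_{L^2}$$

for continuous $\psi$ with compact support. Along a subsequence, the first limit in (i) therefore exists, with $F_\beta\in L^2$. The second limit exists as a finite measure $\rho$, which Step 5 shows to have a density. Assertion (ii) follows from (2.8), (A3), and (2.10) with $q=s+1$.

*Step 3: a commutator bound.* We claim that for $\Lambda\ge1$ and $v\in H^s$,

$$\Big(\sum_i\big|\mu_i\big((\psi-\psi(x_i))v\big)\big|^2\Big)^{1/2}\le C_\psi\,(h+\Lambda^{-1})\,\|v\|_{s,\Lambda}. \tag{2.11}$$

Assume $\|v\|_{s,\Lambda}=1$. For unit vectors $b$ and $\theta$, put

$$g(t)=\sum_ib_i\,\mu_i\big(e^{\mathrm it\theta^T(\cdot-x_i)}v\big).$$

This is a finite exponential sum with frequencies of size at most $2\sqrt d\,h$. For real $t$, (2.3) gives

$$|g(t)|\le\|e^{\mathrm it\theta^Tx}v\|_{s,\Lambda}\le(1+|t|/\Lambda)^s .$$

Let $\operatorname{sinc}y=(\sin y)/y$. The entire function $G(t)=g(t)\operatorname{sinc}^s(t/\Lambda)$ is bounded by $2^s$ on the real line and has exponential type at most $2\sqrt d\,h+s/\Lambda$. Bernstein's inequality [1, Chapter 11] bounds the derivative of such a function on the real line by its type times its supremum there. Hence

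$$|G(t)-G(0)|\le C(h+\Lambda^{-1})|t| .$$

Also $|g(t)-G(t)|\le(1+|t|)^s\,s|t|/\Lambda$, and $G(0)=g(0)$. Taking the supremum over $b$, we obtain for every $\xi\in\mathbb R^d$

$$\Big(\sum_i\big|\mu_i\big((e^{\mathrm i\xi^Tx}-e^{\mathrm i\xi^Tx_i})v\big)\big|^2\Big)^{1/2}\le C(h+\Lambda^{-1})(1+\|\xi\|)^{s+1}.$$

Fourier inversion of $\psi$ and Minkowski's inequality prove (2.11).

*Step 4: proof of (iii).* Let $\|u\|_{s,\varepsilon}\le1$ and fix $\Lambda\ge1$. Write $u=w+v$, where $w$ contains the frequencies $\|\omega\|\le\Lambda$. All estimates in this step are uniform in $u$.

The derivatives of $w$ of orders $s$ and $s+1$ are bounded by $C_\Lambda$. For $|\beta|\le s-1$,

$$\|\partial^\beta w\|_\infty^2\le C\int_{\|\omega\|\le\Lambda}(\varepsilon^2+\|\omega\|^2)^{|\beta|-s}\,d\omega\le C_\Lambda\,\varepsilon^{2(|\beta|-s)+3/2},$$

because $\|\omega\|^{-3/2}$ is locally integrable. By (A3) and (2.10) with $q=s+1$,

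$$M_\psi(w)=\sum_{|\beta|=s}\sum_ia_im_{i\beta}\,(\psi\,\partial^\beta w)(x_i)+O(\varepsilon^{1/4}+h).$$

The functions $\psi\,\partial^\beta w$ have a common compact support and a common Lipschitz bound. They form a relatively compact set in the uniform norm, so the vague convergence in Step 2 is uniform over them. Thus $M_\psi(w)-M_\psi^\infty(w)\to0$.

For the high frequencies, $\|v\|_{s,\Lambda}\le2^{s/2}$ and $\|v\|_\infty\le C\Lambda^{d/2-s}$. Write

$$M_\psi(v)=\varphi(\psi v)+\Big(\sum_ia_i\mu_i-\varphi\Big)(\psi v)-\sum_ia_i\,\mu_i\big((\psi-\psi(x_i))v\big).$$

The first term is $O(\Lambda^{d/2-s})$, since $\varphi$ is a finite measure. The second tends to zero by (2.8). The third is $O(h+\Lambda^{-1})$ by (2.11). Moreover,

$$|M_\psi^\infty(v)|^2\le C\sum_\beta\int_{\|\omega\|>\Lambda}|\widehat{\psi F_\beta}|^2\,d\omega .$$

Passing to the limit along the sequence, and then letting $\Lambda\to\infty$, proves (iii).

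*Step 5: ellipticity.* Apply (2.2) to the vector $(\psi(x_i)a_i)$, with $\psi$ complex. By (iii),

$$\lambda^2\int|\psi|^2d\rho\ \le\ (2\pi)^{-d}\int\Big|\sum_\beta\frac{\omega^\beta}{\|\omega\|^s}\,\widehat{\psi F_\beta}(\omega)\Big|^2d\omega\ \le\ \int|\psi|^2d\rho,$$

the middle term being $\|M_\psi^\infty\|_{-s,0}^2$. Replace $\psi$ by $\psi e^{\mathrm it\theta^Tx}$ and let $t\to+\infty$. The outer terms do not change. After the substitution $\omega\mapsto\omega+t\theta$, dominated convergence shows that the middle term tends to $\int|\psi|^2F(x,\theta)^2dx$.

Therefore $\lambda^2\rho\le F(x,\theta)^2dx\le\rho$ as measures, and $\rho$ has a density. Taking a countable dense set of unit vectors, and using continuity in $\theta$, gives (iv). ∎

### 2.4. Proof of Theorem 2.1

If the theorem fails, there is a sequence of filters satisfying its hypotheses with $h_X\le h\to0$ and $h^dN_h(L)\to0$. Let $\varphi$ have density $\partial_1^k\zeta$, where $\zeta\ne0$ is a smooth real function supported in the unit ball. This is a nonzero contrast. Lemma 2.3 with $\gamma=0$ and Proposition 2.4 show that $s$ is an integer and that $F\ne0$. By (iv), $\rho>0$ on a set of positive measure.

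*Part (a).* Since $\alpha=2s$ is not a multiple of four, $s$ is odd. The function $F(x,\cdot)$ is then real, continuous, and odd on the unit sphere. The sphere is connected because $d\ge2$, so this function has a zero. By (iv), $\rho=0$ almost everywhere, a contradiction.

*Part (b).* We first make the limiting coefficients constant. Choose $x_0$ with $\rho_0=\rho(x_0)>0$ such that (iv) holds at $x_0$ and, as $t\to0$,

$$F_\beta(x_0+t\,\cdot)\to F_\beta(x_0)\ \text{ in }L^2_{\rm loc},\qquad\rho(x_0+t\,\cdot)\to\rho_0\ \text{ in }L^1_{\rm loc}.$$

The Lebesgue differentiation theorem provides such a point. The homogeneous polynomial $P=F(x_0,\cdot)$ is elliptic by (iv).

Magnify about $x_0$ by $1/t$ and multiply $a$ by $t^{-d/2}$. For fixed $t$, assertions (i) and (iii) then hold with $F(x_0+t\,\cdot,\theta)$ and $\rho(x_0+t\,\cdot)$. Fix a countable family $\Psi\subset C_c^\infty$ that approximates every continuous compactly supported function uniformly, with supports in a common compact set. Include in $\Psi$ nonnegative functions equal to one on arbitrarily large balls.

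Let $t\to0$, choosing for each $t$ a sufficiently late term of the sequence. Since $\|M_\psi^\infty\|_{-s,0}\le C\sum_\beta\|\psi F_\beta\|_{L^2}$, this produces a sequence satisfying (A1), (A2), and

$$\sum_ia_i^2\delta_{x_i}\to\rho_0\,dx,\qquad\sup_{\|u\|_{s,\varepsilon}\le1}\Big|M_\psi(u)-\int\psi\,P(\partial)u\,dx\Big|\to0\quad(\psi\in\Psi). \tag{2.12}$$

The sums in (2.12) involve only the narrow rows. Inequality (2.2), however, holds for all rows of the magnified filter.

Number the rows and sites so that $L$ is lower triangular. Take disjoint closed balls $B_1,B_2$. Among the narrow rows with $x_i\in B_l$, let $i_l$ be a median index for the weights $a_i^2$. After passing to a subsequence and possibly exchanging the balls, we have $i_1<i_2$. Put

$$I_1=\{i\le i_1:\ x_i\in B_1\},\qquad I_2=\{i\ge i_2:\ x_i\in B_2\}.$$

Along a further subsequence, $\sum_{i\in I_l}a_i^2\delta_{x_i}$ converges to a measure $\sigma_l\le\rho_0\,dx$ on $B_l$, of mass at least $\rho_0|B_l|/2$. In particular, the support of $\sigma_1$ has positive Lebesgue measure.

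Let $g_i=a_i$ for $i\in I_2$, and let $g_i=0$ for all other rows, wide rows included. The vectors $g$ are bounded. The lower bound in (2.2) and the Hahn–Banach theorem give $u\in H^s$ such that

$$\mu_i(u)=g_i\ \text{ for all }i,\qquad\|u\|_{s,\varepsilon}\le\|g\|/\lambda\le C .$$

By forward substitution, $u$ vanishes at the first $i_2-1$ sites. For $i\in I_1$, the $i$th site belongs to the support of $\mu_i$, so it lies within $Ch$ of $x_i$. Every point of $\operatorname{supp}\sigma_1$ is therefore a limit of zeros of the functions $u$.

The norms $\|\nabla^su\|_{L^2}$ are bounded. By Poincaré's inequality, there are polynomials $p$ of degree less than $s$ such that $u-p$ is bounded in $H^s$ on each ball, and hence locally uniformly bounded. The polynomials $p$ are also bounded. Otherwise, a subsequence of $u/\|p\|$ would converge locally uniformly to a nonzero polynomial vanishing on $\operatorname{supp}\sigma_1$, which is impossible.

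Thus a subsequence of $u$ converges, weakly in $H^s_{\rm loc}$ and locally uniformly, to a function $u_\infty$ that vanishes on $\operatorname{supp}\sigma_1$. Since $M_\psi(u)=\sum_{i\in I_2}\psi(x_i)a_i^2$, (2.12) gives

$$P(\partial)u_\infty=\sigma_2 .$$

Solutions of a homogeneous elliptic equation with constant coefficients are real analytic [7, §8.6]. Hence $u_\infty$ is analytic on $\mathbb R^d\setminus B_2$, which is connected because $d\ge2$. It vanishes on a subset of positive measure, and so on all of this set. Then $u_\infty$ has compact support, and $\int P(\partial)u_\infty\,dx=0$. This contradicts the positive mass of $\sigma_2$. ∎

## 3. Loss of rank at the boundary

Now let $\alpha=4\tau$. The filter $L^{[\tau]}$ can always be completed to a well-conditioned square matrix by orthogonalization, with no control on the widths of the new rows. The question raised in [13, §§3 and 5] is of interest when the added rows are local. In that form its answer is negative.

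**Theorem 3.1.** *Suppose (1.1) holds with $\alpha=4\tau$ for an integer $\tau$, and let $\kappa\ge1$. There exists $c>0$, depending only on $d,T,f$, and $\kappa$, with the following property. Let $L$ be a filter with $\operatorname{cond}(LKL^T)\le\kappa$, and suppose that either*

*(a) $X$ is the regular grid and $L$ contains a nonzero multiple of each row of $L^{[\tau]}$, or*

*(b) $d=2$ and $\alpha=4$.*

*Then $N_h(L)\ge c\,h^{1-d}$ whenever $h_X\le h\le c$.*

Part (b) is Whittle's model [18], and it places no restriction on the coefficients or on the arrangement of the sites. For this model, the experiments in [13, §5] suggested that a particular filter with a $3\times3$ stencil, losing only four dimensions, has a bounded condition number. Theorem 3.1 shows that no filter with a bounded stencil and a bounded loss of rank has this property, with or without diagonal rescaling.

### 3.1. Proof of Theorem 3.1

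Suppose that $h_X\le h\to0$ and $h^{d-1}N_h(L)\to0$ along a sequence. In case (a), replace $h$ by $4\tau h$. This does not increase $N_h(L)$, and it ensures that the rows of $L^{[\tau]}$ have width at most $h$.

Write $x=(x',x_d)$ and define $\varphi(u)=\int g(x')u(x',0)\,dx'$. Here $g=\partial_1^s\zeta_0$, where $\zeta_0\ne0$ is a smooth real function supported in the unit ball of $\mathbb R^{d-1}$. Then $\varphi$ is a nonzero contrast. Apply Lemma 2.3 with $\gamma=1$, followed by Proposition 2.4. By (i), $F$ vanishes for $x_d<0$. By (ii), it suffices to prove that $F=0$.

*Part (a).* Let $\zeta$ be a smooth real function with compact support in $\{x_d>0\}$, and let $\ell\to0$ be the spacing of the magnified grid. Far enough along the sequence, the functional

$$u\mapsto\sum_y\ell^{d-s}\zeta(y)\,\Delta_\ell^\tau u(y),$$

with $y$ ranging over the grid, is a combination $\sum_ib_i\mu_i$ of the rows coming from $L^{[\tau]}$. Summation by parts rewrites it as $\sum_y\ell^d(\ell^{-s}\Delta_\ell^\tau\zeta)(y)\,\delta_y$.

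These Riemann sums converge in $\|\cdot\|_{-s,1}$ to the measure with density $\Delta^\tau\zeta$, where $\Delta$ is the continuous Laplacian. All the measures involved are contrasts with a common compact support. By Lemma 2.2, the convergence also holds in $\|\cdot\|_{-s,\varepsilon}$. Thus the vectors $a-b$ reach $\varphi-\Delta^\tau\zeta$.

On polynomials of degree at most $s$, we have $\ell^{-s}\Delta_\ell^\tau=\Delta^\tau$. By (i), the limit associated with $a-b$ is therefore $F(x,\theta)-\zeta(x)\|\theta\|^s$. Assertion (iv), applied to $a-b$, gives

$$\min_{\|\theta\|=1}|F(x,\theta)-\zeta(x)|\ \ge\ \lambda\max_{\|\theta\|=1}|F(x,\theta)-\zeta(x)|$$

for almost every $x$. Let $\zeta$ range over a countable family whose values at each point of $\{x_d>0\}$ are dense in $\mathbb R$. The left side can be made arbitrarily small, so $F(x,\cdot)$ is constant on the sphere.

Hence $F(x,\partial)=v(x)\Delta^\tau$ for some $v\in L^2$, and (ii) reads $\Delta^\tau v=\varphi$. It follows that

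$$\hat v(\omega)=(-1)^\tau\|\omega\|^{-s}\,\hat g(\omega').$$

This is even in $\omega_d$, so $v$ is even in $x_d$. As $v$ vanishes for $x_d<0$, it is zero.

*Part (b).* Here $s=2$. Write

$$F(x,\partial)=A_0\Delta+A_1(\partial_1^2-\partial_2^2)+2A_2\,\partial_1\partial_2 .$$

At $\theta=(\cos t,\sin t)$, the symbol is $A_0+A_1\cos2t+A_2\sin2t$. By (iv),

$$(A_1^2+A_2^2)^{1/2}\le q|A_0|\quad\text{almost everywhere},\qquad q=\frac{1-\lambda}{1+\lambda}<1 .$$

Let $u\in C_c^\infty(\mathbb R^2)$ be real and odd in $x_2$, so that $\varphi(u)=0$. Plancherel's theorem gives

$$\int\big[(\partial_1^2u-\partial_2^2u)^2+4(\partial_1\partial_2u)^2\big]dx=\int(\Delta u)^2dx .$$

Both integrands are even in $x_2$, so the identity also holds over the upper half-plane $U$. Assertion (ii) and the Cauchy–Schwarz inequality yield

$$\Big|\int_UA_0\,\Delta u\,dx\Big|\le q\,\|A_0\|_{L^2(U)}\,\|\Delta u\|_{L^2(U)} .$$

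These functions $\Delta u$ are dense in $L^2(U)$. Indeed, the odd extension of a function orthogonal to all of them is harmonic and square integrable, hence zero. Therefore $\|A_0\|_{L^2(U)}\le q\|A_0\|_{L^2(U)}$, which gives $A_0=0$ and $F=0$. ∎

## 4. Filters for irregular sites

The next theorem shows that the orders in Theorems 2.1 and 3.1 cannot be increased, and it extends (1.3) to irregular sites. It asserts existence only, with no claim about the cost of computing the coefficients.

**Theorem 4.1.** *Suppose (1.1) holds. There exists $C$, depending only on $d,T$, and $f$, such that the following hold for every $X$ and every $h$ with $Ch_X\le h\le T$.*

*(a) There is a triangular filter with $\operatorname{cond}(LKL^T)\le C$ and $N_h(L)\le Ch^{-d}$.*

*(b) If $\alpha$ is a multiple of four, there is a square filter with $\operatorname{cond}(LKL^T)\le C$ and $N_h(L)\le Ch^{1-d}$.*

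For the augmentations in Theorem 3.1(a), the filter $L^{[\tau]}$ itself attains the order $h^{1-d}$ at $h=2\tau\ell$.

Call a sequence of designs with $m\to\infty$ *quasi-uniform* if the fill distance and the least distance between sites are both of order $m^{-1/d}$. Call a sequence of filters *local* if all rows have width $O(m^{-1/d})$. On quasi-uniform designs, such rows have $O(1)$ nonzero entries.

**Corollary 4.2.** *Under (1.1), a quasi-uniform sequence of designs admits local filters with $m-o(m)$ rows and bounded $\operatorname{cond}(LKL^T)$ if and only if $\alpha$ is a multiple of four. In that case, $m-O(m^{1-1/d})$ rows can be kept.*

For the Matérn family with smoothness $\nu$, we have $\alpha=2\nu+d$. Such filters thus exist in the plane exactly for $\nu=1,3,5,\dots$, and in three dimensions exactly for $\nu=1/2,5/2,\dots$. They do not exist for $\nu=2$ in the plane or for $\nu=3/2$ in three dimensions, although both fields are Markov.

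### 4.1. Proof of Theorem 4.1

The construction has two levels. The subtraction of coarse point masses to create vanishing moments is a lifting step in the sense of Sweldens [16].

Set $n=\lceil C_1T/h\rceil$ and $H=T/n$, where $C_1\ge\max(k,T)$ is fixed below. Then $n\ge k$, $H\le1$, and $h/(2C_1)\le H\le h/C_1$. Given $\eta$, the hypothesis $Ch_X\le h$ ensures $h_X\le\eta H$ if $C$ is large enough. We use the magnified coordinates, the sites $z_j$, and the maps $\Pi_Q$ of (2.6). The norm that represents the variance is now $\|\cdot\|_{-s,H}$, which dominates $\|\cdot\|_{-s,1}$.

Let $V_0=\operatorname{span}\{\delta_{z_j}\}$. Assign every other site to a unit lattice cube containing it, and let $X_Q$ be the set of sites assigned to $Q$. Give the cubes the colors $1,\dots,2^d$ according to the parities of their coordinates. Let $V_q$ be spanned by $V_0$ and the point masses at the sites assigned to cubes of color at most $q$. Each $V_q$ is closed under multiplication by functions.

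Let $\chi_Q$ be translates of one smooth cutoff, equal to one on $Q$ and zero at distance at least $1/2$ from $Q$. Then $\chi_Q$ vanishes on all other cubes of the same color.

Let $Q$ have color $q$, and enumerate $X_Q$. In the norm $\|\cdot\|_{-s,1}$, project the masses $\delta_x$, $x\in X_Q$, onto the orthogonal complement of $V_{q-1}$, and apply the Gram–Schmidt process. Call the resulting orthonormal measures $e_x$, and define

$$w_x=\chi_Qe_x-\Pi_Q(\chi_Qe_x).$$

We claim that for every $\sigma_0\in V_0$ and every vector $a$,

$$\Big\|\sigma_0+\sum_xa_xw_x\Big\|_{-s,H}^2\asymp\|\sigma_0\|_{-s,H}^2+\|a\|^2. \tag{4.1}$$

Let $a_Q$ be the restriction of $a$ to $X_Q$, and put $e_Q=\sum_{x\in X_Q}a_xe_x$ and $w_Q=\sum_{x\in X_Q}a_xw_x$. The measure $w_Q$ is a contrast supported within a bounded distance of $Q$. Since $\|e_Q\|_{-s,1}=\|a_Q\|$ and $\|\chi_Qp_{Q,j}\|_{s,1}\le C$, it satisfies $\|w_Q\|_{-s,1}\le C\|a_Q\|$. For any collection of cubes, Lemma 2.2 gives

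$$\Big\|\sum_Qw_Q\Big\|_{-s,H}^2\le C\sum_Q\|a_Q\|^2. \tag{4.2}$$

This proves the upper bound in (4.1).

For the lower bound, let $\sigma_q$ be $\sigma_0$ plus the sum of the $w_Q$ of color at most $q$. If $Q$ has color $q$, the properties of the cutoffs give $\chi_Q\sigma_q-e_Q\in V_{q-1}$. Since $e_Q$ is orthogonal to $V_{q-1}$, we have $\|a_Q\|\le\|\chi_Q\sigma_q\|_{-s,1}$. By (2.5),

$$\sum_{Q\text{ of color }q}\|a_Q\|^2\le C\|\sigma_q\|_{-s,1}^2\le C\|\sigma_q\|_{-s,H}^2 .$$

Combining this with (4.2) gives $\|\sigma_{q-1}\|_{-s,H}\le C\|\sigma_q\|_{-s,H}$. Descending through the $2^d$ colors proves (4.1). It remains to choose a well-conditioned basis of $V_0$.

*Part (a).* Orthonormalize the masses $\delta_{z_j}$ in $\|\cdot\|_{-s,H}$ by the Gram–Schmidt process, and append the $w_x$. The resulting filter has a bounded condition number by (4.1). It is triangular when the $z_j$ come first and the other sites are ordered by color, by cube, and by their enumeration within the cube. The widths of the $w_x$ are bounded in terms of $d$ and $k$. If $C_1$ exceeds this bound, their widths in the original coordinates are at most $h$. Hence $N_h(L)\le(n+1)^d\le Ch^{-d}$.

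*Part (b).* For each lattice point $j$, choose a cube $Q$ having $j$ as a vertex, and put $\pi_j=\Pi_Q\delta_j\in V_0$. The measure $\pi_j-\delta_j$ is a contrast supported within a bounded distance of $j$. It vanishes when the interpolation nodes are unperturbed. By continuity, $\|\pi_j-\delta_j\|_{-s,1}\le\vartheta(\eta)$, where $\vartheta(\eta)\to0$ as $\eta\to0$.

Let $\Delta_1$ act on the index $j$, and let $j$ range over $\{\tau,\dots,n-\tau\}^d$. By (1.3), the Gram matrix of the measures $\Delta_1^\tau\delta_j$ in $\|\cdot\|_{-s,H}$ has a bounded condition number. Its diagonal entries are bounded above by Lemma 2.2, and below by their common positive value in $\|\cdot\|_{-s,1}$. Therefore

$$\Big\|\sum_jb_j\Delta_1^\tau\delta_j\Big\|_{-s,H}\asymp\|b\|,$$

with constants independent of $n$ and $\eta$. On the other hand, Lemma 2.2 gives

$$\Big\|\sum_jb_j\Delta_1^\tau(\pi_j-\delta_j)\Big\|_{-s,H}\le C\vartheta(\eta)\|b\| .$$

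For a sufficiently small fixed $\eta$, it follows that $\|\sum_jb_j\Delta_1^\tau\pi_j\|_{-s,H}\asymp\|b\|$.

Take as rows the measures $\Delta_1^\tau\pi_j$, an orthonormal basis of their orthogonal complement in $(V_0,\|\cdot\|_{-s,H})$, and the $w_x$. By (4.1), this square filter has a bounded condition number. The first and third groups have widths bounded in terms of $d$ and $k$, and we choose $C_1$ to exceed this bound. Only the second group can then be wider than $h$, so

$$N_h(L)\le(n+1)^d-(n+1-2\tau)^d\le Ch^{1-d}.\qquad∎$$

### 4.2. Proof of Corollary 4.2

Take $h$ to be a sufficiently large constant multiple of $m^{-1/d}$. A local filter with $m-o(m)$ rows has $N_h(L)=o(h^{-d})$, so Theorem 2.1(a) gives necessity. For sufficiency, delete the rows wider than $h$ from the filter of Theorem 4.1(b). Passing to a principal submatrix of $LKL^T$ does not increase its condition number. ∎

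## 5. Conclusions

For power-law fields in two or more dimensions, a local filter can give a bounded condition number while keeping almost all of a quasi-uniform data set exactly when the spectral exponent is a multiple of four. For every other exponent, and for square triangular filters at all exponents, the number of missing or wide rows at each small scale is at least of the same order as in a wavelet basis. The iterated Laplace filter has an analogue for irregular sites, but its loss of rank cannot be repaired by local rows.

Two questions remain open. The proofs give no rate at which the condition number of a square local filter must diverge. In addition, the boundary estimate for completely arbitrary filters is proved only for $d=2$ and $\alpha=4$. For the other multiples of four and other dimensions, it is proved only for augmentations of $L^{[\tau]}$.
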